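# EFFICIENT TRAINABILITY OF DEEP NONLINEAR QUANTUM OPTICAL NEURAL NETWORKS WITH WEAK COHERENT LIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lowering the intensity of coherent light is known to remove barren plateaus for a single linear optical module. We show that weak light suffices to train an entire nonlinear network. An unknown $m$-mode network of interferometers and up to $(m-3)^2/8$ Kerr gates, for example $m/8-1$ full layers, can be compiled in polynomial time from heterodyne measurements on weak coherent probes. The compiled network is accurate on all inputs of polynomial energy. The result tolerates uniform attenuation. It holds with high probability for Haar random interferometers and for inverse-polynomial random perturbations of arbitrary ones, a class that is universal for quantum computation. We further show that the variational compiling cost at low intensity controls the error at every intensity, and that without the perturbation, $8m$ Kerr gates can force exponentially many queries.

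## 1. Introduction

Programmable interferometers separated by single-mode Kerr gates form quantum optical neural networks (QONN), a photonic architecture capable of universal quantum computation [1]. A basic training task for such networks is compiling: given access to an unknown target, find parameters that reproduce its action. For qubit circuits, variational training is obstructed by barren plateaus [2]. Volkoff [3] observed that optics offers an additional control, the intensity. The compiling gradient of a random linear optical module does not vanish exponentially if the intensity is sublinear in the number of modes and is not exponentially small. That analysis leaves open what happens once nonlinear layers are present, where barren plateaus are again expected [4]. It also leaves open whether training reaches the target, since a large gradient does not guarantee this. Here we give a training algorithm that provably reaches the target for nonlinear networks of linear depth.

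We first define the task. The Fock space of $m$ modes is $\bigoplus_n \mathrm{Sym}^n\mathbb C^m$. A linear optical module $\Gamma(U)$, with $U\in\mathcal U(m)$, acts on the $n$-photon sector as $U^{\otimes n}$. For a unit vector $v\in\mathbb C^m$ with photon number operator $n_v$, the Kerr gate is $K(v,\phi)=e^{i\phi n_v(n_v-1)/2}$. A *network* is a unitary

$$
\mathcal Q=\Gamma(U_L)K_L\Gamma(U_{L-1})\cdots K_1\Gamma(U_0),\qquad K_\ell=\prod_{j\in\mathcal J_\ell}K(e_j,\phi_{\ell j}), \tag{1}
$$

where the $\mathcal J_\ell$ are fixed nonempty sets of modes. It contains $R=\sum_\ell|\mathcal J_\ell|$ Kerr gates. The modules, the Kerr strengths and the layout are all unknown. Writing $\mathcal Q_n$ for the restriction to $n$ photons, we seek a network $\hat{\mathcal Q}$ with

$$
\|\hat{\mathcal Q}_n-\mathcal Q_n\|\le\epsilon n^2\quad\text{for all }n. \tag{2}
$$

Since $\min(4,\epsilon^2n^4)\le4\sqrt\epsilon\,n$, condition (2) gives $\|(\hat{\mathcal Q}-\mathcal Q)\psi\|^2\le4\sqrt\epsilon\,\bar n$ for every state $\psi$ of mean photon number $\bar n$, including states entangled with a reference.

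We describe generic targets by smoothed analysis [5]. A probability density for $(U_0,\dots,U_L)$ is **$\Lambda$-smooth** if multiplying any one module, on either side, by a fixed $g\in\mathcal U(m)$ changes the joint law by at most $\Lambda\|g-I\|$ in total variation. Independent Haar modules have $\Lambda=0$. For arbitrary modules $U_\ell^0$, the density

$$
p(U_0,\dots,U_L)\propto\exp\Big(-\Lambda\sum_\ell\|U_\ell-U_\ell^0\|\Big) \tag{3}
$$

is $\Lambda$-smooth. By the usual covering bound, a ball of radius $r\le1$ has Haar measure at least $(r/3)^{2m^2}$. Under (3), therefore, $\|U_\ell-U_\ell^0\|>2r$ with probability at most $e^{-\Lambda r}(3/r)^{2m^2}$. A polynomial $\Lambda$ thus describes an arbitrary design with inverse-polynomial fabrication errors.

In this work, we achieve (2) in polynomial time for every smooth law and $2\le R\le(m-3)^2/8$, using only coherent probes and heterodyne detection (Secs. 2 and 3). We then show that any other training method that makes the low-intensity cost small also achieves (2) (Sec. 4). Finally, we show that smoothness cannot be dropped, and that the networks covered include accurate simulations of all quantum circuits (Sec. 5).

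Linear networks have long been learnable with coherent light [6, 7]. For Gaussian circuits doped with $R$ arbitrary non-Gaussian gates, the general algorithms have a cost exponential in $R$, both for bosonic states [8] and for fermionic unitaries [9, 10]. Zhao and Zhuang [11] learn structured non-Gaussian unitaries efficiently, including a family whose output on a coherent probe is a product state up to an interferometer. For qubits, efficient algorithms exist for shallow circuits [12] and for typical doped Clifford circuits [13], while learning deep random circuits from their output states is conjectured to be hard [14]. We know of no earlier polynomial-time algorithm for Kerr networks with polynomially many nonlinear layers.

Several of our tools are borrowed. Few-photon amplitudes were extracted from coherent-state moments in [15]. Equation (6) below is a form of the compact WY representation [16]. We find rank-one tensors in a subspace by Cardoso's FOOBI method [17], followed by simultaneous diagonalization [18]. The smoothed analyses of FOOBI in [19, 20] perturb each vector independently, so they do not apply to the exactly orthonormal columns of an interferometer. We keep their leave-one-out strategy and replace independence by a differentiation argument on the unitary group (Appendix A).

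Throughout, an asterisk denotes the adjoint, $X^+$ the pseudoinverse, and $\|\cdot\|$ the Euclidean or operator norm. For a unit vector $x\in\mathbb C^m$, the coherent state of total intensity $E$ is

$$
|\sqrt E\,x\rangle=\sum_n\sqrt{p_n}\,x^{\otimes n},\qquad p_n=e^{-E}E^n/n!.
$$

## 2. Two-photon response of a Kerr network: basic example

We first move all linear optics to the end of (1). Put $V=U_L\cdots U_0$ and $Y_\ell=(U_{\ell-1}\cdots U_0)^*$. To the gate $a=(\ell,j)$ associate

$$
v_a=Y_\ell e_j,\qquad w_a=v_a\otimes v_a,\qquad z_a=e^{i\phi_a}-1.
$$

Numbering the gates in the order in which they act, we have

$$
\mathcal Q=\Gamma(V)\,K(v_R,\phi_R)\cdots K(v_1,\phi_1). \tag{4}
$$

Gates in the same layer have orthogonal vectors and commute.

It is enough to estimate the parameters in (4), because two such products satisfy

$$
\|\mathcal Q_n-\mathcal Q'_n\|\le n^2\Big(\|V-V'\|+\sum_a\big(2\|v_a-v'_a\|+|z_a-z'_a|\big)\Big). \tag{5}
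$$

To see this, replace one factor at a time. Use $\|g^{\otimes n}-I\|\le n\|g-I\|$ for unitary $g$, and $|e^{ik\phi}-e^{ik\phi'}|\le k|z-z'|$ for integers $0\le k\le n^2$. To change $v$ into $v'$, conjugate by the $SU(2)$ rotation $g$ of a plane containing both that satisfies $gv=v'$. It has $\|g-I\|=\|v-v'\|$.

A single photon does not feel the Kerr gates, so $\mathcal Q_1=V$. On two photons, gate $a$ acts as $I+z_aw_aw_a^*$. Define

$$
A=(V^*)^{\otimes2}\mathcal Q_2-I
$$

on $\mathrm{Sym}^2\mathbb C^m$, and extend it by zero to $\mathbb C^m\otimes\mathbb C^m$. For two gates,

$$
A=z_1w_1w_1^*+z_2w_2w_2^*+z_1z_2\langle v_2,v_1\rangle^2\,w_2w_1^*.
$$

The range of $A$ is spanned by $w_1$ and $w_2$, the diagonal coefficients are the strengths, and the absence of a term $w_1w_2^*$ records which gate acts first.

This structure persists at any depth. Let $W$ have columns $w_a$, and suppose that all $z_a\ne0$. When the gates are applied successively to a vector $u$, gate $a$ adds $c_aw_a$, where

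$$
c_a=z_a\Big(w_a^*u+\sum_{b<a}\langle v_a,v_b\rangle^2c_b\Big).
$$

Solving this triangular system gives

$$
A=WTW^*,\qquad (T^{-1})_{ab}=\begin{cases}1/z_a,&a=b,\\-\langle v_a,v_b\rangle^2,&a>b,\\0,&a<b.\end{cases} \tag{6}
$$

If $|z_a|\ge\kappa$ for all $a$, then $\|T^{-1}\|\le\kappa^{-1}+R$. This bound is only linear in the number of gates, which will allow us to recover all layers at once without exponential growth of errors.

It remains to locate the $w_a$ within their span. Let $s_{ij}$ exchange factors $i$ and $j$ of $(\mathbb C^m)^{\otimes4}$, and put

$$
\Phi=\tfrac12(I-s_{13})(I-s_{24}),\qquad \Phi(X,X')=\Phi(X\otimes X').
$$

Then $\|\Phi\|\le2$ and $\Phi(X,X')=\Phi(X',X)$. Up to the order of the tensor factors,

$$
\Phi(p\otimes p,q\otimes q)=(p\wedge q)^{\otimes2},\qquad p\wedge q=(p\otimes q-q\otimes p)/\sqrt2.
$$

In particular, $\Phi(w_a,w_a)=0$. Let $M$ be the matrix with columns $\Phi(w_a,w_b)$, $a<b$.

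**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $2\le R\le(m-3)^2/8$, let the modules have a $\Lambda$-smooth law, and let $0<\delta<1$. Put $\gamma=\big(\delta/(m(1+\Lambda))\big)^C$. With probability at least $1-\delta$,*

$$
\sigma_{\min}(M)\ge\gamma,\qquad |\langle v_a,v_b\rangle|^2\ge\gamma\ \text{ for all }a,b\text{ in different layers}. \tag{7}
$$

The proof is in Appendix A. Condition (7) also implies

$$
\sigma_{\min}(W)\ge\gamma/3. \tag{8}
$$

Indeed, given $c\in\mathbb C^R$, choose $b$ with $|c_b|$ smallest. Then

$$
2\|Wc\|\ge\|\Phi(Wc,w_b)\|=\Big\|\sum_{a\ne b}c_a\Phi(w_a,w_b)\Big\|\ge\gamma\|c\|/\sqrt2.
$$

## 3. Quantum compiling from heterodyne detection

We now turn (6) into a training algorithm. The probes are the coherent states $|\sqrt E\,x\rangle$ with

$$
x=e_i\quad\text{or}\quad x=(e_i+e_j)/\sqrt2,\quad i<j. \tag{9}
$$

As in [3], we allow quantum-limited attenuators that act equally on all modes to be inserted between the layers. Their total intensity transmissivity $\eta$ is assumed known, and the goal is to recover the lossless network $\mathcal Q$. The following proposition is our main result.

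**Proposition 2.** *Let $2\le R\le(m-3)^2/8$ and $\kappa,\eta,\epsilon,\delta\in(0,1]$. Let the modules of $\mathcal Q$ have a $\Lambda$-smooth law, and let the Kerr strengths be arbitrary subject to $|z_a|\ge\kappa$. There is a randomized classical algorithm that is given $m,\Lambda,\kappa,\eta,\epsilon,\delta$, chooses an intensity $E\le1$, and receives heterodyne outcomes of the attenuated network on the probes (9). With probability at least $1-\delta$, it outputs a network $\hat{\mathcal Q}$ that satisfies (2) and has the same number of layers, and of gates in each layer, as $\mathcal Q$. The number of measurements, the running time and $1/E$ are bounded by a fixed polynomial in*

$$
m,\quad\Lambda,\quad1/\kappa,\quad1/\eta,\quad1/\epsilon,\quad1/\delta.
$$

*Proof.* We will use three events, each of failure probability at most $\delta$, and replace $\delta$ by $\delta/3$ at the end. The first event is (7).

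*Step 1: the one- and two-photon sectors.* We estimate $\mathcal Q_1$ and $\mathcal Q_2$ to operator norm error $\xi\le1$. Let $\mathcal N$ be the attenuated network and $\beta\in\mathbb C^m$ the heterodyne outcome. The mean of $\beta_{i_1}\cdots\beta_{i_k}$ is the output expectation of the corresponding product $O$ of $k$ annihilation operators.

The channel $\mathcal N$ never adds photons, and it removes equal numbers from the two sides of an operator. Hence only the input blocks

$$
\sqrt{p_{n+k}p_n}\;|x^{\otimes(n+k)}\rangle\langle x^{\otimes n}|
$$

contribute to this expectation. For $n=0$ no photon can be lost, and the contribution is exactly $p_0(\eta E)^{k/2}(\mathcal Q_kx^{\otimes k})_{i_1\dots i_k}$.

For the other blocks, note that $\mathcal N$ contracts the trace norm, and that $O$ has norm at most $\sqrt{(n+k)!/n!}$ on states with at most $n+k$ photons. Block $n$ therefore contributes at most $E^{k/2}p_n$ in modulus. Since $1-p_0\le E$, for $k=1,2$ we obtain

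$$
\left|\frac{\mathbb E(\beta_{i_1}\cdots\beta_{i_k})}{(\eta E)^{k/2}}-(\mathcal Q_kx^{\otimes k})_{i_1\dots i_k}\right|\le\frac{2E}{\eta}. \tag{10}
$$

The second absolute moments of these monomials are at most $\sum_np_n(n+1)(n+2)\le7$.

Put $\zeta=\xi/(4m^2)$ and $E=\eta\zeta/4$. By (10) and Chebyshev's inequality, $O\big(m^4/(\delta\eta^2E^2\zeta^2)\big)$ outcomes per probe give all entries of all $\mathcal Q_kx^{\otimes k}$ to error $\zeta$, with probability at least $1-\delta$. For $x=(e_i+e_j)/\sqrt2$ we have

$$
e_i\otimes e_j+e_j\otimes e_i=2x^{\otimes2}-e_i^{\otimes2}-e_j^{\otimes2}.
$$

The estimates thus determine $\mathcal Q_1$ and $\mathcal Q_2$ to error $4m^2\zeta=\xi$.

In the remaining steps, "poly" denotes a fixed polynomial in $m,\Lambda,1/\kappa,1/\delta$, and $X\approx X'$ means $\|X-X'\|\le\mathrm{poly}\cdot\xi$. We take $\xi$ below a sufficiently small inverse polynomial. We use three standard perturbation facts [21] for matrices $X\approx X'$ of norm at most poly.

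* **(P1)** If both are Hermitian, and the $R$ largest (or smallest) eigenvalues of $X$ are separated from the rest by $1/\mathrm{poly}$, then the corresponding spectral projections are $\approx$ each other.
* **(P2)** If they have equal rank, and the nonzero singular values of $X$ are at least $1/\mathrm{poly}$, then $X^+\approx X'^+$.
* **(P3)** Suppose $X$ has an eigenbasis with condition number at most poly, and a simple eigenvalue separated from the others by $1/\mathrm{poly}$. Then $X'$ has a simple eigenvalue $\approx$ that one, and the unit eigenvectors are $\approx$ each other up to a phase.

Hats denote quantities computed from the data. Step 1 gives $\hat V\approx V$ and $\hat A\approx A$, where $\hat V$ is made unitary by polar decomposition.

*Step 2: the span of the $w_a$.* By (6) and (8), $A$ has rank $R$, its range is $\mathcal S=\mathrm{span}\{w_a\}$, and

$$
\sigma_R(A)\ge\frac{\gamma^2}{9(\kappa^{-1}+m^2)}. \tag{11}
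$$

We find $R$ by counting the singular values of $\hat A$ above half this bound. Let $\hat\Pi$ project onto the corresponding left singular vectors. By (P1) applied to $AA^*$, we have $\hat\Pi\approx\Pi$, where $\Pi$ is the projection onto $\mathcal S$.

*Step 3: the span of the $w_a\otimes w_a$.* Put

$$
\Pi_s=\tfrac12(\Pi\otimes\Pi)(I+s_{13}s_{24}),\qquad B=\Pi_s\Phi^*\Phi\,\Pi_s+I-\Pi_s,
$$

and let $\mathcal K=\mathrm{span}\{w_a\otimes w_a\}$. Every $Z$ in the range of $\Pi_s$ has the form

$$
Z=Z_0+\sum_{a<b}c_{ab}(w_a\otimes w_b+w_b\otimes w_a),\qquad Z_0\in\mathcal K.
$$

Since $\Phi Z=2Mc$,

$$
\mathrm{dist}(Z,\mathcal K)\le2R\|c\|\le(R/\gamma)\|\Phi Z\|.
$$

Thus $B$ has the $R$-dimensional kernel $\mathcal K$, and its other eigenvalues are at least $\gamma^2/R^2$. Form $\hat B$ from $\hat\Pi$, and let $\hat P$ project onto its $R$ lowest eigenvectors. By (P1), $\hat P\approx P$, where $P$ is the projection onto $\mathcal K$.

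*Step 4: the vectors $v_a$.* Draw independent standard complex Gaussian vectors $g,h\in\mathbb C^m\otimes\mathbb C^m$, and put $\lambda_a=g^*w_a/h^*w_a$. With probability at least $1-\delta$, both vectors have norm at most poly, and

$$
|h^*w_a|,\quad|\lambda_a|,\quad|\lambda_a-\lambda_b|\ \ge\ 1/\mathrm{poly}\qquad(a\ne b). \tag{12}
$$

Indeed, $h^*w_a$ is a standard complex Gaussian. Conditionally on $h$, the variables $\lambda_a$ and $\lambda_a-\lambda_b$ are complex Gaussians of standard deviation at least $\gamma/(3\|h\|)$, by (8). A union bound gives (12).

Let $\widetilde W$ have columns $w_a\otimes w_a$, and define

$$
N_g=(g^*\otimes I)P=W\,\mathrm{diag}(g^*w_a)\,\widetilde W^+,
$$

and similarly $N_h$. Since $\|\widetilde W\|\le\sqrt R$, the matrix $N_h$ has $R$ nonzero singular values, each at least $1/\mathrm{poly}$. Moreover,

$$
N_gN_h^+=W\,\mathrm{diag}(\lambda_a)\,W^+. \tag{13}
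$$

The $w_a$, together with an orthonormal basis of $\mathcal S^\perp$, form an eigenbasis of (13) with condition number at most poly.

The matrix $\hat N_h=(h^*\otimes I)\hat P$ has rank at most $R$ and is close to $N_h$, so it has rank exactly $R$. By (P2) and (P3), $\hat N_g\hat N_h^+$ has $R$ simple nonzero eigenvalues, with unit eigenvectors $\approx w_a$ up to order and phase. Reshape each eigenvector into an $m\times m$ matrix, and let $\hat v_a$ be its leading left singular vector. By (P1), $\hat v_a\approx v_a$ up to order and phase. Since $K(v,\phi)$ does not depend on the phase of $v$, we may choose labels and phases so that $\hat v_a\approx v_a$.

*Step 5: strengths, order and modules.* Let $\hat W$ have columns $\hat v_a\otimes\hat v_a$, and put $\hat T=\hat W^+\hat A(\hat W^+)^*$. By (6), (8) and (P2),

$$
\hat T^{-1}\approx T^{-1}.
$$

The diagonal entries $1/z_a$ have modulus at least $1/2$, so they give angles with $e^{i\hat\phi_a}\approx e^{i\phi_a}$. An off-diagonal entry $(T^{-1})_{ab}$ has modulus at least $\gamma$ if $a$ lies in a later layer than $b$, and vanishes otherwise. Thresholding at $\gamma/2$ therefore recovers the layers and their order exactly.

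Within each layer the true vectors are orthonormal. We orthonormalize the estimates by polar decomposition, which preserves $\hat v_a\approx v_a$, and complete them to a unitary $\hat Y_\ell$. The output network has the strengths $\hat\phi_a$ and the modules

$$
\hat U_0=\hat Y_1^*,\qquad\hat U_\ell=\hat Y_{\ell+1}^*\hat Y_\ell\quad(0<\ell<L),\qquad\hat U_L=\hat V\hat Y_L.
$$

By (5), $\|\hat{\mathcal Q}_n-\mathcal Q_n\|\le\mathrm{poly}\cdot\xi n^2$. Choosing $\xi=\epsilon/\mathrm{poly}$ gives (2). All matrices have dimension at most $m^4$ and are needed only to inverse-polynomial precision, so the running time is polynomial. $\square$

A network with a Kerr gate on every mode has $R=Lm$, so Proposition 2 covers $L\le m/8-1$ such layers. The probe intensity is inverse polynomial, which places it inside the window identified in [3] for a single linear module.

## 4. Variational cost functions at low intensity

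The coherent-state compiling cost of [3, 4], averaged over probes of intensity $E$, is

$$
C_E(\mathcal Q')=1-\mathbb E_x\big|\langle\sqrt E\,x|\mathcal Q'^*\mathcal Q|\sqrt E\,x\rangle\big|^2, \tag{14}
$$

where $x$ is uniform on the unit sphere. Condition (2) implies $C_E(\hat{\mathcal Q})\le4\sqrt\epsilon\,E$. Proposition 2 therefore finds an approximate global minimum of (14) at every polynomial intensity. This includes $E\propto m$, where even a single linear module has a barren plateau [3].

Conversely, one can ask whether a small cost at low intensity certifies accuracy at high intensity. General bounds of this kind are given in [22]. No polynomial bound can hold for arbitrary unitaries, since reversing the sign of the $n$-photon sector produces a cost of at most $4E^n/n!$. For Kerr networks, a polynomial bound does hold.

**Proposition 3.** *Let $\mathcal Q$ be as in Proposition 2. With probability at least $1-\delta$, the following holds simultaneously for all $E>0$, all $n$, and all networks $\mathcal Q'$ with at most $R$ Kerr gates:*

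$$
\|\mathcal Q'_n-\mathcal Q_n\|\le\mathrm{poly}(m,\Lambda,1/\kappa,1/\delta)\;n^2\,e^{E/2}(1+E^{-1})\sqrt{C_E(\mathcal Q')}. \tag{15}
$$

*No assumption is made on the layout, modules or strengths of $\mathcal Q'$.*

*Proof.* Put $G=\mathcal Q'^*\mathcal Q$ and $\lambda=\langle\sqrt E\,x|G|\sqrt E\,x\rangle$. Then

$$
1-|\lambda|^2=\sum_np_n\|(G_n-\lambda)x^{\otimes n}\|^2.
$$

Since $G_0=1$, the triangle and Cauchy–Schwarz inequalities give, for $k\ge1$,

$$
\|(G_k-I)x^{\otimes k}\|^2\le(p_0^{-1}+p_k^{-1})(1-|\lambda|^2).
$$

The average of $|x^{\otimes k}\rangle\langle x^{\otimes k}|$ is maximally mixed on $\mathrm{Sym}^k\mathbb C^m$. Hence

$$
\xi:=\max_{k=1,2}\|\mathcal Q'_k-\mathcal Q_k\|\le\sqrt2\,m\,e^{E/2}(1+E^{-1})\sqrt{C_E(\mathcal Q')}.
$$

It suffices to prove, assuming (7), that $\|\mathcal Q'_n-\mathcal Q_n\|\le\mathrm{poly}\cdot\xi n^2$. This is trivial if $\xi$ exceeds the inverse-polynomial threshold in the preceding proof. Otherwise, fix $g,h$ as in Step 4 and run Steps 2–5 on the exact matrices $\mathcal Q'_1,\mathcal Q'_2$, regarded as estimates of $\mathcal Q_1,\mathcal Q_2$.

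Discard any trivial gates of $\mathcal Q'$. By (11), $A'=W'T'W'^*$ has rank at least $R$. Thus $\mathcal Q'$ has exactly $R$ gates, the $w'_a$ are independent, and $\hat\Pi$ projects onto their span. The $R$ independent vectors $w'_a\otimes w'_a$ lie in the kernel of $\hat B$, so $\hat P$ projects onto their span. Since $\hat N_h$ has rank $R$, no $h^*w'_a$ vanishes, and (13) holds for the primed network. Consequently, Step 4 returns the $v'_a$ exactly, and $\hat T=T'$.

After relabeling and adjusting phases, we conclude that $v'_a\approx v_a$, $z'_a\approx z_a$ and $T'^{-1}\approx T^{-1}$. If $a$ lies in a later layer of $\mathcal Q$ than $b$, then $(T'^{-1})_{ab}\ne0$, so $a$ also acts after $b$ in $\mathcal Q'$. The two gate orders therefore differ only within layers of $\mathcal Q$, where the gates commute. Reordering those gates and applying (5) proves the claim. $\square$

The prefactor in (15) is polynomial for $1/\mathrm{poly}(m)\le E\le O(\log m)$. In this range, any optimizer that reaches a sufficiently small inverse-polynomial cost has learned the network on all states of polynomial energy.

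## 5. Universality and worst-case networks

Both results of this section use one two-mode gate. Apply Kerr gates with $\phi=\pi$ to the modes $(e_i\pm e_j)/\sqrt2$, whose photon numbers are $n_\pm$. With $N=n_i+n_j$, this gives

$$
G_{ij}=(-1)^{\binom{n_+}2+\binom{n_-}2}=(-1)^{\binom N2}(-1)^{n_+n_-}. \tag{16}
$$

For odd $N$, the last factor is $1$. For even $N$, it equals $(-1)^{n_-}$, which swaps modes $i$ and $j$. Up to a sign, the involution $G_{ij}$ therefore exchanges the two occupation numbers when their parities agree, and otherwise leaves them in place.

On states with $n_i,n_j\le1$, (16) is the standard dual-rail controlled-$Z$ gate [23]. A circuit on $q$ qubits with $s$ controlled-$Z$ gates and arbitrary single-qubit gates is thus a network with $R=2s$. It satisfies our bound on $R$ once $m\ge\max(2q,4\sqrt s+3)$. Perturbing each module by at most $2r$ changes the computation by at most $2rq(L+1)$. By (3), Proposition 2 therefore applies to networks that simulate any given quantum circuit to inverse-polynomial error. Their many-photon outputs cannot in general be predicted efficiently by a classical computer unless $\mathrm{BPP}=\mathrm{BQP}$.

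The perturbation is essential, even for a learner with unlimited quantum resources.

**Proposition 4.** *For $m\ge3$, there is a family of $m$-mode networks, each with fewer than $8m$ Kerr gates of strength $\pi$, for which achieving (2) with $\epsilon<m^{-2}$ and probability at least $2/3$ requires $\Omega(2^{m/2})$ queries in the worst case. This holds for adaptive queries with quantum memory and unbounded energy.*

*Proof.* Label the modes $0,\dots,k+1$, where $k=m-2$. Let $G^{(0)}_{ij}=G_{ij}$, and let $G^{(1)}_{ij}$ be $G_{ij}$ followed by the swap of the two modes. Up to a sign, $G^{(b)}_{ij}$ exchanges the occupations when $n_i+n_j\equiv b\pmod2$, and otherwise leaves them in place. For $x\in\{0,1\}^k$, put

$$
S_x=G^{(x_k)}_{k,k+1}\cdots G^{(x_1)}_{1,2},\qquad D_x=S_x^*\,i^{\,n_{k+1}}S_x,\qquad\mathcal Q^x=D_xG_{01}D_x^*G_{01}.
$$

The network $\mathcal Q^x$ has $8k+4<8m$ Kerr gates.

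Up to a sign, $S_x$ permutes the occupations of a Fock state by a permutation that depends only on their parities. Let $\mu\in\{1,\dots,k+1\}$ be the mode whose occupation arrives at mode $k+1$. Then $D_x$ multiplies the state by $i^{n_\mu}$. We have $\mu=1$ exactly when all $k$ exchanges occur, that is, when

$$
n_1+n_{j+1}\equiv x_j\pmod2\qquad(1\le j\le k). \tag{17}
$$

The gate $G_{01}$ preserves all parities. It follows that $\mathcal Q^x$ acts trivially unless (17) holds and $n_0\equiv n_1\pmod2$, in which case it gives the phase $i^{n_1-n_0}$.

Thus $\mathcal Q^x=I-2P_x$, where $P_x$ projects onto the Fock states satisfying (17) and $n_1-n_0\equiv2\pmod4$. These projections are mutually orthogonal. The range of $P_x$ contains $|2,0,x_1,\dots,x_k\rangle$, which has at most $m$ photons. An estimate satisfying (2) with $\epsilon<m^{-2}$ therefore determines $x$.

We finish with the hybrid argument of [24]. Purify an algorithm that makes $t$ queries, and let $\psi_x$ be its final state. When the network is replaced by the identity, let $\chi_j$ be the state before query $j$ and $\psi$ the final state. Then $\|\psi_x-\psi\|\le2\sum_j\|P_x\chi_j\|$. By orthogonality of the $P_x$,

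$$
\sum_x\|\psi_x-\psi\|^2\le4t^2.
$$

If $M_x$ projects onto the answer $x$, success for every $x$ requires

$$
\tfrac23\,2^k\le\sum_x\|M_x\psi_x\|^2\le2\sum_x\|M_x\psi\|^2+2\sum_x\|\psi_x-\psi\|^2\le2+8t^2.\qquad\square
$$

## 6. Discussion

Photon number conservation allows a deep Kerr network to be trained in a space of dimension $O(m^2)$ and then used in a space of exponential dimension. Each gate leaves a rank-one contribution in the two-photon sector. Proposition 4 shows that an exact design can hide information by making these contributions cancel. Proposition 2 shows that inverse-polynomial random errors prevent such cancellation.

The recovery of the linear modules uses only the first two sectors. It is therefore unchanged if each Kerr gate is replaced by an unknown activation $e^{if_a(n)}$ with $f_a(0)=f_a(1)=0$ and $|e^{if_a(2)}-1|\ge\kappa$. The Kerr form is needed only to extrapolate the activation to higher photon numbers.

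The results have several limitations. The algorithm is spectral, and we do not prove that gradient descent from a random initialization converges. The polynomial exponents are large and have not been optimized. The perturbation must involve all modes of each module, and the total transmissivity must be at least inverse polynomial. Finally, the method needs the $w_a$ to span a proper subspace of $\mathrm{Sym}^2\mathbb C^m$ and to be independent, so it cannot pass $R=m(m+1)/2$. Our range is asymptotically within a factor of four of this limit. We do not know whether generic networks with $R\gg m^2$ are efficiently trainable.

## Appendix A. Conditioning analysis via logarithmic derivatives

To prove Proposition 1, we bound the distance from each column of $M$ to the span of the others. The residual of a column is a rational function of the modules. We show that it always has a fourth derivative of constant size, and that at a random point a rational function cannot be much smaller than its derivatives.

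Regard all quantities as functions of $Y=(Y_1,\dots,Y_L)\in\mathcal U(m)^L$, whose law has a density. The replacement $Y_\ell\mapsto Y_\ell g$, with the other entries of $Y$ fixed, is induced by $U_{\ell-1}\mapsto g^*U_{\ell-1}$ and $U_\ell\mapsto U_\ell g$. It changes the law by at most $2\Lambda\|g-I\|$.

An *elementary derivative* is an operator

$$
DF(Y)=\frac{d}{d\theta}F(\dots,Y_\ell e^{\theta X},\dots)\Big|_{\theta=0},
$$

where $X=e_ke_j^*-e_je_k^*$ or $X=i(e_ke_j^*+e_je_k^*)$, with $k\ne j$. A *rational function of degree $d$* is a quotient $f/g$ of polynomials of degree at most $d$ in the entries of $Y$ and their conjugates, with $g$ not identically zero on $\mathcal U(m)^L$. By analyticity and connectedness, $g\ne0$ almost surely. An elementary derivative at most doubles the degree.

**Lemma.** *For a rational function $F$ of degree $d$, an elementary derivative $D$, and $\tau\ge1$,*

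$$
\mathbb P\big(|DF|>\tau|F|\big)\le\frac{32\pi d^2+\Lambda}{\sqrt\tau}. \tag{18}
$$

*Proof.* Let $\mathcal B$ be the set where $g\ne0$ and $|DF|>\tau|F|$. Consider one orbit $Y(\theta)$ of the flow defining $D$. Along it, $f$ and $g$ are trigonometric polynomials of degree at most $d$. If either vanishes identically, the orbit misses $\mathcal B$. Otherwise $F$ is a quotient of two polynomials in $e^{i\theta}$ of degree at most $2d$, so

$$
|DF/F|\le\sum_\omega|e^{i\theta}-\omega|^{-1},
$$

where $\omega$ runs over at most $4d$ roots. On $\mathcal B$, the point $e^{i\theta}$ is therefore within $4d/\tau$ of a root. A disk of radius $\rho$ contains an arc of the unit circle of length at most $2\pi\rho$. Hence $\mathcal B$ meets each orbit in a set of angles of measure at most $32\pi d^2/\tau$.

Smoothness gives $\mathbb P(Y\in\mathcal B)\le\mathbb P(Y(\theta)\in\mathcal B)+2\Lambda\theta$ for $\theta\ge0$. Averaging over $0\le\theta\le\tau^{-1/2}$ proves (18). $\square$

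A complex combination of elementary derivatives can differentiate one column of $Y_\ell$ alone, although no motion within $\mathcal U(m)$ does so. Let $D'$ and $D''$ correspond to the two choices of $X$ above, and put $D^\ell_{kj}=(D'-iD'')/2$. This operator obeys the product rule, and $D^\ell_{kj}Y_\ell=Y_\ell e_ke_j^*$. Thus

$$
D^\ell_{kj}(Y_\ell e_j)=Y_\ell e_k, \tag{19}
$$

and $D^\ell_{kj}$ annihilates every other column of $Y_1,\dots,Y_L$. Its action on conjugated entries will not be needed.

*Proof of Proposition 1.* Fix distinct gates $a=(\ell,j)$ and $b=(\ell',j')$.

*The residual.* Among the columns of $M$ other than $\Phi(w_a,w_b)$, choose a largest subfamily that is linearly independent for some $Y$. Its Gram determinant is nonzero on an open set $\Omega$ of full measure. On $\Omega$, maximality implies that the subfamily spans all those other columns. The component of $\Phi(w_a,w_b)$ orthogonal to their span is

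$$
r(Y)=\Phi(w_a,w_b)-\sum_{\{c,d\}\ne\{a,b\}}x_{cd}(Y)\,\Phi(w_c,w_d), \tag{20}
$$

with coefficients that are smooth on $\Omega$. The columns have degree $4$ and their Gram entries have degree $8$. By Cramer's rule, each coordinate of $r$ is rational of degree at most $8\binom R2\le4R^2$.

*A direction far from the other columns.* Fix $Y^0\in\Omega$. At this point, put

$$
\mathcal F=\sum_{c\ne a,b}\Phi(w_c,\mathrm{Sym}^2\mathbb C^m),
$$

and choose a subspace $H$ of dimension $h=m-2$ orthogonal to $v_a$ and $v_b$. The orthogonal projection onto $H^{\otimes4}$ commutes with $\Phi$. It therefore maps $\mathcal F$ onto a space $\mathcal F_H$ of dimension at most $Rh(h+1)/2$.

As $(p,q)$ runs over orthonormal pairs in $H$, the unit vectors $\Phi(p\otimes p,q\otimes q)$ form the orbit of a highest weight vector of weight $(2,2,0,\dots,0)$. They span an irreducible representation of $\mathcal U(H)$ of dimension $h^2(h^2-1)/12$. By Schur's lemma, the mean squared length of their projection onto $\mathcal F_H$ is at most

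$$
\frac{Rh(h+1)/2}{h^2(h^2-1)/12}=\frac{6R}{(m-2)(m-3)}\le\frac34.
$$

Projection onto $H^{\otimes4}$ does not increase distances. Hence some orthonormal pair $p,q\in H$ satisfies

$$
\mathrm{dist}\big(\Phi(p\otimes p,q\otimes q),\mathcal F\big)\ge\tfrac12. \tag{21}
$$

*A large fourth derivative.* Write $p=\sum_k\alpha_kY^0_\ell e_k$ and $q=\sum_k\beta_kY^0_{\ell'}e_k$. Since $p,q\in H$, neither sum involves column $a$ or column $b$. Holding the coefficients constant, define

$$
D_p=\sum_{k\ne j}\alpha_kD^\ell_{kj},\qquad D_q=\sum_{k\ne j'}\beta_kD^{\ell'}_{kj'}.
$$

By (19), $D_pv_b=D_qv_a=0$, and both operators annihilate every column other than $v_a$ and $v_b$. In particular, they annihilate the functions $D_pv_a$ and $D_qv_b$, whose values at $Y^0$ are $p$ and $q$. This reasoning includes the case $\ell=\ell'$. At $Y^0$ we therefore have

$$
D_p^2D_q^2\,\Phi(w_a,w_b)=4\,\Phi(p\otimes p,q\otimes q).
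$$

Every other term of (20) can be written as $\Phi(w_c,x_{cd}w_d)$ with $c\notin\{a,b\}$. Its derivative is $\Phi\big(w_c,D_p^2D_q^2(x_{cd}w_d)\big)$, which lies in $\mathcal F$ whatever the derivatives of $x_{cd}$ may be. By (21),

$$
\|D_p^2D_q^2\,r(Y^0)\|\ge2. \tag{22}
$$

*Comparison with the residual.* The operators $D_p,D_q$ are built from at most $4m$ elementary derivatives, and this list does not depend on $Y^0$. Apply the Lemma, for each derivative in the list, to each coordinate of $r$ and to each of its derivatives of order at most three formed from the list. Do this for all pairs $a,b$. There are $m^{O(1)}$ applications, all of degree at most $32R^2$. Outside an event of probability $m^{O(1)}(1+\Lambda)/\sqrt\tau$, every fourth derivative formed from the list then satisfies

$$
\|D_4D_3D_2D_1r\|\le\tau^4\|r\|.
$$

Let $Y^0$ be any point where these bounds hold. Since $\|\alpha\|_1,\|\beta\|_1\le\sqrt m$, expanding (22) gives $2\le m^2\tau^4\|r(Y^0)\|$. A unit vector with $\binom R2$ coordinates has a coordinate of modulus at least $1/R$. Consequently,

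$$
\sigma_{\min}(M)\ge\frac{2}{Rm^2\tau^4}. \tag{23}
$$

*Overlaps.* If $\ell\ne\ell'$, apply the Lemma also to $F=\langle v_a,v_b\rangle$. The vector $v_a$ does not depend on $Y_{\ell'}$, so $D^{\ell'}_{kj'}F=\langle v_a,Y_{\ell'}e_k\rangle$ for $k\ne j'$. Outside a further event of probability $m^{O(1)}(1+\Lambda)/\sqrt\tau$, all such pairs satisfy

$$
1=\sum_k|\langle v_a,Y_{\ell'}e_k\rangle|^2\le m\tau^2|\langle v_a,v_b\rangle|^2. \tag{24}
$$

Take $\tau=(m(1+\Lambda)/\delta)^{C'}$ with a sufficiently large absolute constant $C'$. The total failure probability is then at most $\delta$, and (23) and (24) give (7). $\square$
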